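# HOW MANY NODES ARE NEEDED TO FIND A NEARLY OPTIMAL PIECEWISE LINEAR PATH WITH $n$ TURNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Two points of the plane are to be joined by a polygonal line with $n$ turns, each of absolute value at most $\varphi$, where $n\varphi<\pi$. A discrete search restricts the turning points to a finite set of nodes. We ask how many nodes are needed to approximate every admissible line with accuracy $\varepsilon$. For $n\ge2$ the square grid of step $\tau$ has error of exact order $\sqrt\tau$, so it needs about $\varepsilon^{-4}$ nodes (Theorem 1). If both the vertices and the turn angles are approximated, the smallest node set has exact order $\varepsilon^{-3+1/n}$ for every $n$, and we construct such a set explicitly (Theorem 2). If only the vertices are approximated, $O(\varepsilon^{-2})$ nodes suffice if and only if $n\le2$, the exact order for $n=4$ is $\varepsilon^{-5/2}$, and the exponent stays bounded away from $3$ as $n$ grows (Theorem 3).

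**Keywords:** polygonal line, turn angle, finite approximation, Hausdorff metric, rate of convergence, optimal node set.

## Introduction

When a route is sought by enumerating its possible turning points, the size of the enumeration depends on how many candidate points are offered. The usual choice is a grid. We determine how much is lost by this choice and what should replace it.

Fix distinct points $A,B\in\mathbb R^2=\mathbb C$, an integer $n\ge1$, and $\varphi\in(0,\pi/2)$ with $n\varphi<\pi$. Let $u(\theta)=e^{\mathrm i\theta}$. For $W=(B_1,\dots,B_n)$ put $B_0=A$, $B_{n+1}=B$, and write
$$B_{i+1}-B_i=\ell_i\,u(\theta_i)\quad(0\le i\le n),\qquad \alpha_i=\theta_i-\theta_{i-1}\in(-\pi,\pi]\quad(1\le i\le n).$$
Thus link $i$ has length $\ell_i$ and direction $\theta_i$, and $\alpha_i$ is the turn at $B_i$. The line $W$ is **admissible** if all $\ell_i>0$ and all $|\alpha_i|\le\varphi$. On the set $\mathbf S=\mathbf S^{(n)}(A,B,\varphi)$ of admissible lines we use two metrics:
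$$d_0(W,W')=\max_i|B_i-B_i'|,\qquad d_1(W,W')=\max_i\max\{|B_i-B'_i|,\ |\alpha_i-\alpha_i'|\}.$$
For a set of **nodes** $P\subset\mathbb R^2$ and $\nu\in\{0,1\}$ define
$$h_\nu(P)=\sup_{W\in\mathbf S}\ \min_{W'\in\mathbf S\cap P^n}d_\nu(W,W'),\qquad N_\nu(\varepsilon)=\min\{|P|:\ h_\nu(P)\le\varepsilon\}.$$
So $h_\nu(P)$ is the Hausdorff distance between $\mathbf S$ and $\mathbf S\cap P^n$, taken to be infinite if the latter set is empty.

**Remark 0.1.** The number $h_\nu(P)$ is exactly the worst error of the discrete search:
$$h_\nu(P)=\sup_f\Big(\min_{\mathbf S\cap P^n}f-\inf_{\mathbf S}f\Big),$$
where $f$ runs over the functions that are $1$-Lipschitz in $d_\nu$. One inequality is immediate, and the other follows by taking $f=d_\nu(W,\cdot)$. An objective
$$f(W)=\sum_i c_i(B_i,B_{i+1})+\sum_i g_i(B_i,\alpha_i)\tag{0.1}$$
with Lipschitz link costs $c_i$ and turn costs $g_i$ is Lipschitz in $d_1$. It is Lipschitz in $d_0$ if the cost of a turn depends only on its location. Replacing the maximum in $d_\nu$ by a sum shows that objectives of the form (0.1) already realize the worst case, up to a constant factor.

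The problem comes from Nefedov [1], who described $\mathbf S$ and showed that $h_0(\tau\mathbb Z^2)\to0$ as $\tau\to0$ [1, Statement 5.9]. No rate is given there. The description of $\mathbf S$ was extended to three dimensions in [2]. Search on a fixed grid under an angle constraint is studied in [3]. The number of sample points needed for nearly shortest collision-free paths is studied in [4, 5], where there is no bound on the turns and the constructions are efficient coverings by balls. We know of no earlier estimates for $N_0$ or $N_1$ beyond the trivial lower bound of order $\varepsilon^{-2}$.

Below, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on $A,B,n,\varphi$, and $\varepsilon,\tau$ are sufficiently small.

**Theorem 1.** *For every $n\ge2$,*
$$h_0(\tau\mathbb Z^2)\asymp h_1(\tau\mathbb Z^2)\asymp\sqrt\tau .$$

The proof is in Section 2. The main result is the following.

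**Theorem 2.** *For every $n\ge1$,*
$$N_1(\varepsilon)\asymp\varepsilon^{-3+1/n}.$$

The proof is in Section 3, where the extension to $\mathbb R^d$ is also given. Thus the best worst-case error attainable with $N$ nodes has order $N^{-n/(3n-1)}$, while for $n\ge2$ a grid with $N$ nodes gives only $N^{-1/4}$.

In the metric $d_0$ nobody asks for the angles to be reproduced, so one might expect $O(\varepsilon^{-2})$ well-placed nodes to be enough. This fails from three turns on.

**Theorem 3.**

1. *For $n\le2$ we have $N_0(\varepsilon)\asymp\varepsilon^{-2}$.*
2. *For $n=3$ we have $\varepsilon^{-13/6}(\log\frac1\varepsilon)^{-1/3}\lesssim N_0(\varepsilon)\lesssim\varepsilon^{-5/2}$.*
3. *For $n\ge4$ we have*
$$\varepsilon^{-5/2}\lesssim N_0(\varepsilon)\lesssim\varepsilon^{-3+\gamma},\qquad\gamma=\max\Big\{\frac1{n-2},\frac1{45}\Big\}.$$
*In particular, $N_0(\varepsilon)\asymp\varepsilon^{-5/2}$ for $n=4$.*

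The proof is in Section 4.

**Remark 0.2.** Three ideas are borrowed. Moving the angles away from their bound before rounding is used in [1, Statement 5.3]. Letting each of $k$ points omit a different group of digits is the device by which Alon, Bukh and Sudakov [6, Theorem 2.1] construct small sets containing a translate of every $k$-element set. Statement 1.6 adapts it from translates to polygonal lines with prescribed directions. Finally, the double counting for $n=3$ is in the spirit of Córdoba's argument for the planar Kakeya problem [7].

## 1. Preliminary information

### 1.1. Conventions

The directions of an admissible line lie in an interval of length $n\varphi$. Projection onto the bisector of this interval gives
$$|B-A|\le\sum_i\ell_i\le\frac{|B-A|}{\cos(n\varphi/2)}.\tag{1.1}$$
The same projection shows that any line with $n$ turns bounded by $\varphi$, and with nonnegative link lengths not all zero, has distinct endpoints. To **normalize** it is to apply the orientation-preserving similarity that takes these endpoints to $A,B$.

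The number $s_i=\varphi-|\alpha_i|$ is the **slack** at $B_i$. If the endpoints of link $i$ are replaced by $z_i,z_{i+1}$, the **defect** of the link is the length of the component of $z_{i+1}-z_i$ normal to $u(\theta_i)$. If both endpoints move by at most $\ell_i/4$, then
$$\text{change of direction}\ \le\ 2\cdot\text{defect}/\ell_i.\tag{1.2}$$

The upper bounds use a large constant $M$, which is chosen after the other constants and before $\varepsilon$. Implicit constants do not depend on $M$ unless we write $O_M$. It suffices to reach accuracy $O_M(\varepsilon)$, since $\varepsilon$ can then be rescaled. If a hypothesis contains $O(\cdot)$, the constants in the conclusion may depend on its constant. This is harmless, because each statement is applied a bounded number of times to any given line.

### 1.2. Deformations of admissible lines

**Statement 1.1.** *Let $W\in\mathbf S$, and let $\ell_i'>0$ and $\theta_i'$ satisfy $|\theta'_i-\theta'_{i-1}|\le\varphi$ and*
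$$\Delta=\sum_i\big(|\ell_i'-\ell_i|+\ell_i|\theta_i'-\theta_i|\big)\le|B-A|/4 .$$
*Then the normalized line $W'\in\mathbf S$ with these data satisfies $d_0(W,W')=O(\Delta)$. The normalization multiplies lengths by a factor in $[1/2,2]$.*

**Proof.** Draw the new line from $A$. Each vertex, including the last point $B'$, is within $\Delta$ of the old one. The normalization is $z\mapsto A+\zeta(z-A)$ with $\zeta=(B-A)/(B'-A)$, and $|\zeta-1|\le\frac43\Delta/|B-A|\le\frac13$. Now use (1.1). □

**Statement 1.2.** *Let $W\in\mathbf S$ and let $\eta>0$ be small.*

*(a) There is $W'\in\mathbf S$ with $d_1(W,W')=O(\eta)$, all $\ell_i'\ge\eta$, and all $s_i'\ge\eta$.*

*(b) For $n\ge2$ there is $W'\in\mathbf S$ with $d_0(W,W')=O(\eta)$, all $\ell_i'\ge\eta$, all $s_i'\ge\eta$, and also $s_1'\ge\eta/\ell_0'$ and $s_n'\ge\eta/\ell_n'$.*

**Proof.** (a) Add $2\eta$ to each length, keep $\theta_0$, multiply each turn by $1-\eta/\varphi$, and apply Statement 1.1.

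(b) First apply (a) with $\eta'=4\eta/\varphi>2\eta$. In the resulting line multiply $\alpha_1$ by $1-\eta'/\ell_0$, changing only $\theta_0$. Likewise multiply $\alpha_n$ by $1-\eta'/\ell_n$, changing only $\theta_n$. No slack decreases, and the two extreme slacks become at least $4\eta/\ell_0$ and $4\eta/\ell_n$. Since $\Delta\le8\eta$, Statement 1.1 finishes the proof. □

**Statement 1.3.** *Let $W\in\mathbf S$ and $a<b$. Let $\bar\alpha$ be the mean of $\alpha_a,\dots,\alpha_b$, and put $\bar s=\varphi-|\bar\alpha|$. Then these turns all lie within $n\bar s$ of the same number $\pm\varphi$.*

*For $0\le t\le1/2$, replace each of them by $(1-t)\alpha_i+t\bar\alpha$. This can be done by changing only $\theta_a,\dots,\theta_{b-1}$, each by $O(t\bar s)$. The new slack at $B_i$, $a\le i\le b$, is at least $s_i/2+t\bar s$.*

**Proof.** By symmetry let $\bar\alpha\ge0$. The numbers $\varphi-\alpha_i$ are nonnegative with mean $\bar s$, so they lie in $[0,n\bar s]$. Hence each turn changes by at most $tn\bar s$, and the sum of the turns does not change. By the triangle inequality the new slack is at least $(1-t)s_i+t\bar s$. □

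The next statement shows that the angle constraint can fix the direction of an arbitrarily short link.

**Statement 1.4.** *Let $W\in\mathbf S$ have $\alpha_a=\dots=\alpha_b=\varphi$ and $\ell_{a-1},\ell_b\gtrsim1$. If $W'\in\mathbf S$ and $d_0(W,W')\le\varepsilon$, then $\theta_i'=\theta_i+O(\varepsilon)$ modulo $2\pi$ for $a-1\le i\le b$.*

**Proof.** For $i=a-1$ and $i=b$ this follows from (1.2). So the sums $\sum_{i=a}^b\alpha_i$ and $\sum_{i=a}^b\alpha_i'$ agree up to $O(\varepsilon)$ modulo $2\pi$. Both lie in $[-n\varphi,n\varphi]$, so they agree up to $O(\varepsilon)$ as real numbers. The nonnegative numbers $\varphi-\alpha_i'$ therefore have sum $O(\varepsilon)$, and each of them is $O(\varepsilon)$. □

### 1.3. Rounding that preserves directions

**Statement 1.5.** *Let $0<\sigma\le\rho$. Consider at most $n+1$ consecutive points $z_i$, with a direction prescribed for each link. Suppose that some links, all of defect $O(\rho)$, are each **assigned** to one of their endpoints. If two links are assigned to the same point, suppose that the angle between their directions lies in $[\varphi/2,\varphi]$.*

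*Then there are vectors $v_i\in\sigma\mathbb Z^2$ of length $O(\rho)$ such that, for the points $z_i+v_i$, every assigned link has defect at most $2\sigma$. Moreover, $v_i=0$ if no link is assigned to $z_i$, and $v_i$ lies on a coordinate axis if exactly one is.*

**Proof.** Orient each assigned link towards the endpoint that receives it. A path has no cycles, so we can treat the points in an order compatible with this orientation. We choose real displacements $w_i$ that make all assigned defects zero.

If no link is assigned to $z_i$, take $w_i=0$. If one link is assigned, we must solve one linear equation. We solve it on a coordinate axis along which the unit normal of the link has a component of absolute value at least $1/\sqrt2$. If two links are assigned, we solve a $2\times2$ system whose determinant has absolute value at least $\sin(\varphi/2)$. By induction all $w_i=O(\rho)$.

Let $v_i$ be a point of $\sigma\mathbb Z^2$ nearest to $w_i$. It lies on the same axis when $w_i$ lies on one, and $|v_i-w_i|\le\sigma$. □

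We call this operation a **step from $\rho$ to $\sigma$**. If a point receives $e\in\{0,1,2\}$ links, its displacement belongs to a fixed set of $O((\rho/\sigma)^e)$ vectors. This set does not depend on the prescribed directions.

**Statement 1.6.** *Let $1\le k\le n$ and $0<\delta\le\rho\le\varepsilon$. There is a set $V(k,\rho,\delta)$ of vectors of length $O(\varepsilon)$, with*
$$|V(k,\rho,\delta)|\lesssim\frac\varepsilon\rho\Big(\frac\rho\delta\Big)^{1-1/k},\tag{1.3}$$
*that has the following property. For every polygonal line $x_1,\dots,x_k$ and every straight line $L$ passing within $O(\varepsilon)$ of $x_1$, there are points $p_i\in\varepsilon\mathbb Z^2+V(k,\rho,\delta)$ such that*
$$|p_i-x_i|=O(\varepsilon),\qquad\operatorname{dist}(p_1,L)=O(\rho),$$
*and all $k-1$ links have defect $O(\delta)$.*

**Proof.** Round each $x_i$ to $\varepsilon\mathbb Z^2$. Add an auxiliary point $x_0\in L$, and prescribe the direction of $L$ for the link from $x_0$ to $x_1$. All defects are now $O(\varepsilon)$. Make a step from $\varepsilon$ to $\rho$, assigning each link to its endpoint of larger index. The point $x_0$ stays fixed, so the first vertex comes within $2\rho$ of $L$. Discard $x_0$.

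Put $\rho_j=\rho(\delta/\rho)^{j/k}$. For $j=1,\dots,k$ make a step from $\rho_{j-1}$ to $\rho_j$, assigning each link to its endpoint farther from vertex $j$ along the line. In this step vertex $j$ receives no link and every other vertex receives exactly one. These $k$ steps move each vertex by $O(\rho)$ in total, and they leave defects of at most $2\delta$.

Let $D(\rho,\sigma)$ be the set of points of $\sigma\mathbb Z^2$ that lie on the coordinate axes within distance $C\rho$ of the origin, where $C$ is a sufficiently large constant. All total displacements after the initial rounding belong to
$$V(k,\rho,\delta)=D(\varepsilon,\rho)+\bigcup_{i=1}^k\ \sum_{j\ne i}D(\rho_{j-1},\rho_j),$$
and this set satisfies (1.3). □

## 2. Proof of Theorem 1

Since $h_0\le h_1$, we bound $h_1$ from above and $h_0$ from below.

**Upper bound.** Apply Statement 1.2(a) with $\eta=M\sqrt\tau$ and round the turning points to $\tau\mathbb Z^2$. By (1.2) each direction changes by $O(\tau/\eta)$, which is at most $\eta/2$ for large $M$. The rounded line is therefore admissible, and its $d_1$-distance from the original line is $O_M(\sqrt\tau)$.

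**Lower bound.** Normalize the line in which all turns equal $\varphi$, $\ell_0=1$, $\ell_n=t\in[1,2]$, and all other lengths equal $\xi>0$. As $\xi\to0$, the direction of link $1$ tends to
$$\arg(B-A)+\varphi-\arg\big(1+t\,u(n\varphi)\big).$$
Since $0<n\varphi<\pi$, this is strictly monotone in $t$, and its values fill an interval. Fix a nonzero $v\in\mathbb Z^2$ whose direction is interior to that interval.

Let $C$ be the constant given by Statement 1.4 for these lines. For every small $\varepsilon$ we can choose $t$ and $\xi$ so that the normalized line $W$ satisfies
$$\ell_1\le\varepsilon,\qquad(C+1)\varepsilon\le\theta_1-\arg v\le(C+2)\varepsilon .$$
Suppose that $h_0(\tau\mathbb Z^2)\le\varepsilon$, and take an admissible grid line within $\varepsilon$ of $W$. Its link $1$ is a nonzero vector $w\in\tau\mathbb Z^2$ with $|w|\le3\varepsilon$. By Statement 1.4 the angle between $v$ and $w$ lies in $[\varepsilon,(2C+2)\varepsilon]$. So $\det(v,w)$ is a nonzero integer multiple of $\tau$, and
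$$\tau\le|\det(v,w)|\le3(2C+2)|v|\,\varepsilon^2 .$$
Hence $h_0(\tau\mathbb Z^2)\gtrsim\sqrt\tau$. □

**Remark 2.1.** All our nontrivial lower bounds come from lines with short links. Such lines cannot simply be discarded, since a group of nearby turns is the only way for an admissible line to make a corner sharper than $\varphi$.

## 3. Proof of Theorem 2

**Lower bound.** Let $h_1(P)\le\varepsilon$ and $\psi=\arg(B-A)$. Fix a disc $\Omega$ around the midpoint of $[A,B]$, so small that for $X\in\Omega$ the directions of $X-A$ and $B-X$ are within $\varphi/4$ of $\psi$.

Take $X\in\Omega$ and any
$$(\theta_1,\dots,\theta_{n-1})\in[\psi-\varphi/4,\ \psi+\varphi/4]^{n-1}.\tag{3.1}$$
Put $B_1=X$, and give links $1,\dots,n-1$ these directions and a very small common length. This gives an admissible line $W$ whose turning points are all within $\varepsilon$ of $X$.

Let $W'\in\mathbf S\cap P^n$ satisfy $d_1(W,W')\le\varepsilon$. Its turning points lie within $2\varepsilon$ of $X$. By (1.2), $\theta_0'=\theta_0+O(\varepsilon)$, and adding the turns gives $\theta_i'=\theta_i+O(\varepsilon)$ for all $i$. Thus one tuple $W'$ serves a subset of the cube (3.1) of volume $O(\varepsilon^{n-1})$.

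If there are $m$ nodes within $2\varepsilon$ of $X$, it follows that $m^n\varepsilon^{n-1}\gtrsim1$, that is, $m\gtrsim\varepsilon^{-1+1/n}$. There are $\gtrsim\varepsilon^{-2}$ disjoint discs of radius $2\varepsilon$ with centres in $\Omega$. Hence $|P|\gtrsim\varepsilon^{-3+1/n}$.

**Upper bound.** The points $A$ and $B$ cannot move, so the nodes must be denser near them. Let $C$ be a large constant, and let $R$ run over the numbers $2^{-j}\in[\varepsilon,1]$. Define
$$P=\bigcup_R\ \bigcup_{k=1}^n\Big(\big\{z\in\varepsilon\mathbb Z^2:\operatorname{dist}(z,\{A,B\})\le CR\big\}+V(k,\varepsilon R,\varepsilon^2)\Big).\tag{3.2}$$
By (1.3),
$$|P|\lesssim\sum_R\Big(\frac R\varepsilon\Big)^2\,\frac1R\Big(\frac R\varepsilon\Big)^{1-1/n}=\varepsilon^{-3+1/n}\sum_RR^{2-1/n}\lesssim\varepsilon^{-3+1/n}.\tag{3.3}$$

Let $W\in\mathbf S$. By Statement 1.2(a) we may assume that all lengths and slacks are at least $M\varepsilon$. Let link $m$ be a longest link, so that $\ell_m\ge|B-A|/(n+1)$. We round $B_1,\dots,B_m$ starting from $A$. The vertices $B_n,\dots,B_{m+1}$ are rounded in the same way starting from $B$.

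For $1\le i\le m$ let $R_i$ be the largest number $2^{-j}$, $j\ge0$, that does not exceed $\max(\ell_0,\dots,\ell_{i-1})$. Then
$$\varepsilon\le R_1\le\dots\le R_m,\qquad |B_i-A|=O(R_i).$$
Split the vertices into maximal groups on which $R_i$ has a constant value $R$. The link entering such a group has length at least $R$. Indeed, either it is link $0$, or it is the link that caused $R_i$ to increase.

Treat the groups in order. Let $L$ be the straight line with the direction of the entering link that passes through the preceding, already rounded, vertex. For the first group that vertex is $A$. The line $L$ passes within $O(\varepsilon)$ of the first vertex of the group. Apply Statement 1.6 to the group with $\rho=\varepsilon R$ and $\delta=\varepsilon^2$. The resulting points belong to $P$.

Every vertex has moved by $O(\varepsilon)$, so (1.2) applies when $M$ is large. There are three kinds of links:

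- a link entering a group has defect $O(\varepsilon R)$ and length at least $R$;
- a link inside a group has defect $O(\varepsilon^2)$ and length at least $\varepsilon$;
- link $m$ has defect $O(\varepsilon)$ and length $\gtrsim1$.

So every direction, and hence every turn, changes by $O(\varepsilon)$. For large $M$ this is less than the slack $M\varepsilon$. The rounded line is admissible, and $h_1(P)=O_M(\varepsilon)$. □

**Remark 3.1.** In $\mathbb R^d$, $d\ge2$, measure the distance between admissible lines by the largest difference between corresponding vertices or corresponding unit link vectors. For $d=2$ this is equivalent to $d_1$, because some link is long. The least number of nodes then has exact order
$$\varepsilon^{-d-(d-1)(1-1/n)}.$$
The proof needs the following changes.

- Inequality (1.1) holds because the directions lie in a spherical cap of radius $n\varphi/2$.
- In Statement 1.2(a), reduce each turn by rotating the rest of the line in the plane of that turn. Then normalize by a similarity within $O(\eta)$ of the identity.
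- Statement 1.5 is needed only with at most one link per point. Replace the axis by the coordinate hyperplane orthogonal to a largest component of the direction of the link. The bound (1.3) is then raised to the power $d-1$.
- In (3.3) the exponent of $R$ becomes $d-(d-1)/n$, which is positive.
- In the lower bound, one tuple serves a set of directions of measure $O(\varepsilon^{(d-1)(n-1)})$, and there are $\gtrsim\varepsilon^{-d}$ disjoint balls.

## 4. Proof of Theorem 3

### 4.1. Lower bounds

Let $h_0(P)\le\varepsilon$. The first vertex of an admissible line can be any point of a fixed disc, as in Section 3. Hence $|P|\gtrsim\varepsilon^{-2}$ for every $n$.

**Case $n\ge4$.** Normalize the degenerate line in which $\ell_2=0$, all other lengths are equal, $\alpha_2=\alpha_3=\varphi$, and all other turns vanish. Let $l$ be the common length after normalization. For $(X,t)$ in a small fixed neighbourhood of the pair $(B_2,\theta_1)$ of this line, replace its first four turning points by
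$$B_1=X-l\,u(t),\quad B_2=X,\quad B_3=X+\varepsilon u(t+\varphi),\quad B_4=B_3+l\,u(t+2\varphi).$$
We still have $\alpha_2=\alpha_3=\varphi$, and the other turns are small. So the new line is admissible.

By Statement 1.4 there are two nodes within $2\varepsilon$ of $X$ that determine the direction $t+\varphi+O(\varepsilon)$. As $t$ runs over an interval, $\gtrsim\varepsilon^{-1}$ different pairs are needed. Thus there are $\gtrsim\varepsilon^{-1/2}$ nodes within $2\varepsilon$ of $X$. Summing over disjoint discs gives $|P|\gtrsim\varepsilon^{-5/2}$.

**Case $n=3$.** Here the forced direction of a short link is determined by its position, so links of many lengths must be used together.

Normalize the degenerate line with $\ell_0=\ell_2=\ell_3$, $\ell_1=0$ and turns $\varphi,\varphi,0$. Let $l$ be the common length, and let $\Omega$ be a small disc around the first turning point. Put $w(X)=u(\varphi)(X-A)/|X-A|$. For $X$ in or near $\Omega$ and small $\xi>0$, let $W(X,\xi)$ be the line with vertices
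$$B_1=X,\qquad B_2=X+\xi w(X),\qquad B_3=B_2+l\,u(\varphi)w(X).$$
It has $\alpha_1=\alpha_2=\varphi$ and small $\alpha_3$, so it is admissible.

Let $K=\lfloor c\varepsilon^{-1/2}\rfloor$, where $c$ is a small constant. For $Z\in\Omega$ and $1\le j\le3K$ put $Z_j=Z+4j\varepsilon w(Z)$. Let $U_j$ be the closed disc of radius $3\varepsilon/2$ around $Z_j$. The map $Z\mapsto Z_j$ is $C^1$-close to the identity, so the mean of $|P\cap U_j|$ over $Z\in\Omega$ is $O(|P|\varepsilon^2)$. Fix $Z$ such that $\sum_j|P\cap U_j|\lesssim K|P|\varepsilon^2$.

By Markov's inequality there is a number $m\lesssim|P|\varepsilon^2$ such that at most $K/2$ of the discs contain more than $m$ nodes. Let $I\subset[1,K]$ and $J\subset(2K,3K]$ consist of the indices of the remaining discs in these ranges. Then $|I|,|J|\ge K/2$.

Put $\psi_i=\arg w(Z_i)$. Since $w(Z)$ makes the angle $\varphi$ with $Z-A$,
$$|\psi_i-\psi_{i'}|\asymp\varepsilon|i-i'|.\tag{4.1}$$
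For $(i,j)\in I\times J$ consider the line $W(Z_i,4(j-i)\varepsilon)$. Its second vertex is $Z_j+O(K^2\varepsilon^2)$, which is within $\varepsilon/2$ of $Z_j$ when $c$ is small. An approximating line therefore has first two vertices $p_{ij}\in P\cap U_i$ and $q_{ij}\in P\cap U_j$. In particular $m\ge1$. By Statement 1.4, the component of $q_{ij}-p_{ij}$ normal to $u(\psi_i)$ is $O(\varepsilon^{3/2})$.

Let $T$ be the number of triples $(i,j,j')\in I\times J\times J$ with $p_{ij}=p_{ij'}$. The Cauchy–Schwarz inequality gives
$$T\ge|I||J|^2/m\gtrsim K^3/m.$$
For such a triple with $j\ne j'$, the vector $q_{ij'}-q_{ij}$ has length at least $\varepsilon|j-j'|$, and its component normal to $u(\psi_i)$ is $O(\varepsilon^{3/2})$. So these two nodes determine $\psi_i$ modulo $\pi$ up to $O(\varepsilon^{1/2}/|j-j'|)$. By (4.1) they leave $O(K/|j-j'|)$ possible values of $i$. Consequently
$$T\lesssim K^2+m^2\sum_{j\ne j'}\frac K{|j-j'|}\lesssim m^2K^2\log K .$$
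Hence $m^3\gtrsim K/\log K$, and $|P|\gtrsim\varepsilon^{-13/6}(\log\frac1\varepsilon)^{-1/3}$.

### 4.2. Upper bound for $n\le2$

For $n=1$ use Theorem 2. Let $n=2$ and $\eta=M\varepsilon$. Apply Statement 1.2(b), and then apply Statement 1.3 to both turns with $t=\eta/(2\ell_1)$. The second operation has $\Delta=O(\eta)$. After normalization, all lengths are $\gtrsim\eta$ and
$$s_1,s_2\gtrsim\eta\,\frac{\ell_1+\bar s}{\ell_1},\qquad s_1\gtrsim\frac\eta{\ell_0},\qquad s_2\gtrsim\frac\eta{\ell_2}.\tag{4.2}$$

Choose $r=2^{-j}\in[\varepsilon,1]$ with $r\asymp\ell_1+\bar s$. Round $B_1,B_2$ by Statement 1.6 with $\rho=\varepsilon$ and $\delta=\varepsilon r$. The three directions change by $O(\varepsilon/\ell_0)$, $O(\varepsilon r/\ell_1)$ and $O(\varepsilon/\ell_2)$. By (4.2) the new line is admissible when $M$ is large. The set $V(2,\varepsilon,\varepsilon r)$ has $O(r^{-1/2})$ elements.

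It remains to see that small values of $r$ occur only in a thin region. Put
$$F_\pm(z)=\operatorname{Im}\big(u(\mp2\varphi)(B-z)\overline{(z-A)}\big).$$
The quadratic part of $F_\pm$ is $\pm|z|^2\sin2\varphi$, and $F_\pm$ vanishes at $A$ and $B$. So its zero set is a circle, and the distance from $z$ to this circle is $O(|F_\pm(z)|)$. Taking the sign of $\bar\alpha$, we have
$$F_\pm(B_1)=\ell_0\ell_2\sin(\alpha_1+\alpha_2\mp2\varphi)+O(\ell_1)=O(r).$$
Thus $B_1$ and $B_2$ lie within $O(r)$ of one of two fixed circles. Only $O(r\varepsilon^{-2})$ points of $\varepsilon\mathbb Z^2$ are therefore used with a given $r$. The total number of nodes is
$$\lesssim\sum_r r\varepsilon^{-2}\cdot r^{-1/2}\lesssim\varepsilon^{-2}.$$

### 4.3. Upper bounds for $n\ge3$: reduction to rigid blocks

Fix $\gamma\in(0,1/2]$, and put
$$\lambda=\varepsilon^\gamma,\qquad\mu=\varepsilon/\lambda\le\lambda,\qquad\eta=M\varepsilon.$$
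We shall round every admissible line into one fixed set of $O_M(\varepsilon^{-3+\gamma})$ points, for the values of $\gamma$ specified in Sections 4.4 and 4.5.

Apply Statement 1.2(b). Split $B_1,\dots,B_n$ into **blocks**, which are the maximal groups of consecutive vertices joined by links of length at most $\lambda$. A block is **rigid** if it has at least two vertices and the number $\bar s$ of Statement 1.3 for its turns is less than $M\mu$. The other blocks are **free**.

Rotating the links inside blocks by $O(M\mu)$ gives $\Delta=O(M\lambda\mu)=O(\eta)$, so Statement 1.1 permits it. We use this freedom in two ways.

- In each free block with at least two vertices, apply Statement 1.3 with $t=M\mu/(2\bar s)$. Each slack in the block becomes at least $s_i/2+M\mu/2$.
- In a rigid block $B_a,\dots,B_b$, all turns are within $O(M\mu)$ of the same number $\pm\varphi$. Keeping $\theta_a$ fixed, we may raise $|\alpha_{a+1}|,\dots,|\alpha_{b-1}|$ to the common value $\varphi-\eta$ or $\varphi$. This does not decrease $s_b$. We say below when this is done.

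After normalization we keep the same blocks. All links have length $\gtrsim\eta$. Links inside blocks have length $O(\lambda)$, and links between blocks have length $\gtrsim\lambda$. All slacks are $\gtrsim\eta$, except at turns that were set equal to $\pm\varphi$. Also $s_1\gtrsim\eta/\ell_0$ and $s_n\gtrsim\eta/\ell_n$.

By (1.2), for large $M$ a rounding is admissible if it satisfies these conditions:

**(C1)** every vertex moves by $O(\varepsilon)$;

**(C2)** each link $i\in\{1,\dots,n-1\}$ has defect $O(\varepsilon\ell_i)$, except that defect $O(\varepsilon\mu)$ is allowed inside free blocks;

**(C3)** the turns equal to $\pm\varphi$ are preserved exactly.

Start with a largest block, preferring a rigid one in case of a tie, and then proceed outwards in both directions. For each later block, let $L$ be the straight line through the adjacent rounded vertex in the direction of the connecting link. Number the block so that its first vertex is the end of this link. Condition (C2) holds for the connecting link if this vertex is placed within $O(\varepsilon\lambda)$ of $L$. For the starting block, let $L$ be any straight line through its first vertex.

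A free block is rounded by Statement 1.6 with $\rho=\varepsilon\lambda$ and $\delta=\varepsilon\mu$. By (1.3) this needs $O(\varepsilon^{-2}/\mu)=O(\varepsilon^{-3+\gamma})$ nodes. It remains to round the rigid blocks.

### 4.4. The value $\gamma=1/(n-2)$ for $n\ge4$, and $\gamma=1/2$ for $n=3$

Consider a rigid block with $k$ vertices.

If it is the starting block and $k\le n-2$, use Statement 1.6 with $\rho=\varepsilon$ and $\delta=\varepsilon^2$. This needs $O(\varepsilon^{-3+1/k})$ nodes, and $1/k\ge\gamma$.

If it is a later block and $k\le n-3$, use $\rho=\varepsilon\lambda$ and $\delta=\varepsilon^2$. This needs $O(\varepsilon^{-3+(1-\gamma)/k})$ nodes, and $(1-\gamma)/k\ge\gamma$.

A later block has at most $n/2$ vertices, so only two cases remain.

**(a)** The starting block is rigid and has at least $n-1$ vertices. It then contains $B_1$ or $B_n$. In the preparation of Section 4.3, set its inner turns equal to $\pm\varphi$.

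**(b)** We have $n=4$, and there are two rigid blocks of two vertices each. In the preparation, raise $|\alpha_2|$ and $|\alpha_3|$ to $\varphi$ by rotating links $1$ and $3$ by $O(M\mu)$. This does not decrease $s_1$ or $s_4$. Treat all four vertices as the starting block.

In both cases the inner turns of the starting block equal $\pm\varphi$. Moreover, each of its vertices has one of the following two properties:

- it is within $O(\lambda)$ of $B_1$, and the links of the block at this vertex have directions within $O(M\mu)$ of $\theta_0+\varphi\mathbb Z$;
- the same holds with $B_n$ and $\theta_n$ in place of $B_1$ and $\theta_0$.

Take $\theta_0\in(-\pi,\pi]$, and let $G=(\varphi/\lceil1/\varepsilon\rceil)\mathbb Z$. This set is invariant under shifts by $\varphi$. For $\psi\in G$, let $\mathcal L_\psi$ be the family of straight lines of direction $\psi$ whose distance from the origin is an integer multiple of $\varepsilon$. Let $\Gamma_\psi$ be the lattice of intersection points of $\mathcal L_\psi$ and $\mathcal L_{\psi+\varphi}$.

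Rotate the block about its first vertex by $O(\varepsilon)$, so that all its directions belong to $G$. Replace the straight line of each link by the nearest line of the corresponding family $\mathcal L_\psi$. Take the intersections of consecutive lines as the new inner vertices. Place each of the two extreme vertices at a nearest point of $\Gamma_\psi$ on its line. Since $\sin\varphi>0$ is fixed, every vertex moves by $O(\varepsilon)$. All links of the block have been rotated by the same angle $O(\varepsilon)$, so (C1)–(C3) hold.

Each new vertex belongs to some $\Gamma_\psi$ with $|\psi|\le3\pi$. The point $B_1$ lies on the straight line through $A$ of direction $\theta_0$, and $B_n$ lies on the straight line through $B$ of direction $\theta_n$. By the two properties above and the inequality $\mu\le\lambda$, the new vertex is within $O_M(\lambda)$ of a straight line through $A$ or $B$ of direction $\psi+j\varphi$, where $|j|\le n+1$.

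For a given $\psi$, these strips contain $O_M(\lambda\varepsilon^{-2})$ points of $\Gamma_\psi$ in the bounded region under consideration. There are $O(1/\varepsilon)$ values of $\psi$, so $O_M(\varepsilon^{-3+\gamma})$ nodes suffice.

### 4.5. The value $\gamma=1/45$

Decreasing $\varepsilon$ by a bounded factor, we may assume that $1/\lambda$ is an integer. Then the grids $\varepsilon\lambda^j\mathbb Z^2$, $j=1,2,\dots$, are nested. Note that $\lambda^{45}=\varepsilon$.

In the preparation of Section 4.3, set the inner turns of every rigid block equal to $\pm(\varphi-\eta)$. To round such a block, first translate it by $O(\varepsilon)$ so that its first vertex lies on $L$. Then round its vertices to $\varepsilon\lambda\mathbb Z^2$.

Call a link of the block **tiny** if its length is less than $\varepsilon\lambda^{-4}$, and **medium** otherwise. Make four steps of Statement 1.5. The table shows whether a link is assigned to its endpoint of odd or of even index.

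| Step | Tiny links | Medium links |
|---|---|---|
| from $\varepsilon\lambda$ to $\varepsilon\lambda^{20}$ | odd | odd |
| from $\varepsilon\lambda^{20}$ to $\varepsilon\lambda^{24}$ | odd | even |
| from $\varepsilon\lambda^{24}$ to $\varepsilon\lambda^{41}$ | even | even |
| from $\varepsilon\lambda^{41}$ to $\varepsilon\lambda^{45}$ | even | not assigned |

After the translation each vertex moves by $O(\varepsilon\lambda)$, so the first vertex stays close enough to $L$. Tiny links end with defect $O(\varepsilon^2)$. Medium links end with defect $O(\varepsilon\lambda^{41})=O(\varepsilon^2\lambda^{-4})=O(\varepsilon\ell_i)$. So (C1) and (C2) hold, and (C3) is vacuous.

We now count the possible final positions of a vertex, over all admissible lines. There are $O(\varepsilon^{-2}\lambda^{-2})$ possible positions before the four steps. At an even vertex, each adjacent link contributes a factor $O(\lambda^{-21})$. At an odd vertex, a tiny link contributes $O(\lambda^{-23})$ and a medium link contributes $O(\lambda^{-19})$. This gives $O(\varepsilon^{-2}\lambda^{-44})$ positions, unless the vertex is odd and has two tiny links.

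For such a vertex we use the fact that its turn is known exactly. Its neighbours do not move in the first step. They are distinct points $z_-,z_+\in\varepsilon\lambda\mathbb Z^2$ at distance $O(\varepsilon\lambda^{-4})$, so there are $O(\varepsilon^{-2}\lambda^{-2}\cdot\lambda^{-10})$ possible pairs.

By the proof of Statement 1.5, the first step moves the vertex to the intersection of two straight lines through $z_-$ and $z_+$, and then rounds it to $\varepsilon\lambda^{20}\mathbb Z^2$. These lines meet at the angle $\varphi-\eta$. By the inscribed angle theorem, their intersection lies on one of two circles determined by $z_\pm$, of diameter $O(\varepsilon\lambda^{-4})$. Hence, given $z_\pm$, there are only $O(\lambda^{-24})$ possible positions after the first step.

The second step contributes a factor $O(\lambda^{-8})$, and the vertex does not move afterwards. Since $2+10+24+8=44$, the total is again
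$$O(\varepsilon^{-2}\lambda^{-44})=O(\varepsilon^{-3+1/45}).$$
This completes the proof of Theorem 3. □

## 5. Conclusion

The following has been established.

1. For $n\ge2$ the grid approximation of [1] converges at the exact rate $\sqrt\tau$, whether or not the turn angles are measured (Theorem 1).

2. For objectives that depend on the vertices and the turn angles, accuracy $\varepsilon$ requires a number of nodes of exact order $\varepsilon^{-3+1/n}$. The set (3.2) attains this order (Theorem 2), and the result extends to every dimension (Remark 3.1).

3. For objectives that depend only on the vertices, the exponent is strictly smaller for every $n\ge2$, and it never exceeds $3-1/45$. Nevertheless, the angle constraint alone rules out $O(\varepsilon^{-2})$ nodes precisely when $n\ge3$ (Theorem 3).

4. The order of $N_0(\varepsilon)$ is determined for $n=1,2,4$. For $n=3$ and $n\ge5$ our bounds do not meet, and the exact order remains open.
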